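# One Extra Layer: Exact Simulation of Threshold Networks by Rectifier Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Every rectifier (ReLU) classifier has an exactly equivalent threshold network, possibly an exponentially larger one. The familiar simulation in the other direction is only approximate. This paper solves the exact problem at every depth. A threshold network has an equivalent rectifier network if and only if its positive region is closed, and then one extra hidden layer and a quadratic number of units suffice. We also prove a converse. Together, the two results determine to within one layer which Boolean functions of halfspaces polynomial-size rectifier networks express at each depth. At constant depth, these are exactly the monotone functions in $\mathsf{TC}^0$. For one hidden layer we give the complete list of expressible functions. It excludes the majority of three halfspaces, and a union of $n$ halfspaces costs $2^{\Theta(n)}$ units. In general the extra layer cannot be avoided, and the quadratic size is optimal up to a logarithmic factor.

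## 1. Introduction

Pan and Srikumar (2016) asked which Boolean functions rectifier networks express, and approached the question by comparing decision regions with those of threshold networks. They showed that one hidden layer of $n$ ReLUs can do the work of $2^n-1$ threshold units.

Their results in the opposite direction are much weaker. Two ReLUs approximate one threshold unit, a disjunction of $n$ threshold units needs at least $n$ ReLUs, and an exact conversion exists when the weights factor in a special way. They left the treatment of deep networks open.

Exactness is the source of the difficulty. A ramp that replaces a step is wrong on a thin slab, and no fixed slope removes the slab. An input may also lie close to many hyperplanes at once, at distances of very different orders of magnitude. It is therefore not evident that rectifiers are even as expressive as the units they replaced.

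We settle this comparison for networks of any depth, with arbitrary real weights. Our results are as follows.

1. A threshold network with $L$ hidden layers and $s$ units is equivalent to a rectifier network with $L+1$ hidden layers and $O(s^2)$ units, provided it is equivalent to any rectifier network at all.
2. For Boolean functions of independent halfspaces, the rectifier and threshold depth hierarchies interleave.
3. We classify the Boolean functions expressible with one hidden layer. We also raise the lower bound for the disjunction from $n$ to $2^{n-2}$, so the exponential gap between the two shallow models runs in both directions.
4. A rectifier classifier of any depth has an equivalent one with two hidden layers, of size linear in its number of cells and bounding halfspaces.

We do not prove a superpolynomial lower bound for two or more hidden layers, and we do not determine the size needed to compute the *value* of a maximum exactly.

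### 1.1 Exact Expressiveness: Related Work

Most work on exact representation concerns real-valued functions. Arora et al. (2018) showed that logarithmic depth suffices for every continuous piecewise linear function. Brunck et al. (2026) reduced this to two hidden layers. These shallow networks are large: the construction of Zimmermann (2026) for the maximum of $n$ numbers has $2^{O(n\log n)}$ units. Replacing AND and OR gates by minima and maxima therefore does not give an efficient shallow simulation. That route would also require a circuit without negative weights.

Safran (2026) proves superlinear lower bounds for the maximum using extremal graph theory. We borrow his use of Turán's theorem in Theorem 4.

Efficient shallow constructions are known when errors are allowed on a small set. Safran, Reichman and Valiant (2024) approximate the maximum in mean square. Jin (2024) represents finite element functions away from a thin neighborhood of the mesh. The device of switching off a unit with a large penalty appears in such constructions, and we use it too. Our networks have no exceptional set.

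On Boolean inputs, a threshold gate is exactly a difference of two ReLUs. Conversely, Maass (1997) simulates constant-depth piecewise polynomial networks by constant-depth threshold circuits, and Martens et al. (2013) simulate a layer of ReLUs by a layer of threshold units. We use the ideas behind these simulations, together with the observation that several linear equality tests on the cube merge into one (Hansen and Podolskii, 2010).

## 2. Which threshold networks can ReLUs replace?

Let $R(t)=\max(0,t)$. Let $\operatorname{sgn}(t)=+1$ for $t\ge0$ and $-1$ otherwise. We write $[\,\cdot\,]$ for the $0/1$ value of a condition.

Networks are layered, and their *size* is the number of hidden units. A network labels $\mathbf x\in\mathbb R^d$ by $\operatorname{sgn}f(\mathbf x)$, where the *score* $f$ is an affine function of the last hidden layer. The *positive region* is the set of inputs labeled $+1$. Two networks are *equivalent* if their labels agree at every input.

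### 2.1 Threshold networks

The hidden units of a threshold network use the activation $\operatorname{sgn}$. Its first layer records the position of the input relative to $n$ hyperplanes, and the remaining layers compute a Boolean function of those $n$ bits.

A network *expresses* $\varphi:\{\pm1\}^n\to\{\pm1\}$ if it labels every $\mathbf x\in\mathbb R^n$ by

$$\varphi(\operatorname{sgn}x_1,\dots,\operatorname{sgn}x_n).$$

We read $+1$ as true. Substituting affine functions for the $x_i$ then applies $\varphi$ to any $n$ halfspaces, at no cost in size or depth.

The positive region of $\varphi$ is closed exactly when $\varphi$ is monotone. If it is closed, raising a negative coordinate to zero preserves a positive label, which gives monotonicity. If $\varphi$ is monotone, the region is a finite union of sets of the form $\{x_i\ge0\text{ for all }i\in S\}$.

Our running example is the majority of three halfspaces,

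$$y=\operatorname{sgn}(\operatorname{sgn}x_1+\operatorname{sgn}x_2+\operatorname{sgn}x_3).\tag{1}$$

### 2.2 Rectifier networks

The hidden units of a rectifier network use the activation $R$. Its score is continuous, so its positive region is closed. This is the only obstacle to an efficient simulation.

**Theorem 1 (Main Theorem).** *Consider a threshold network on $\mathbb R^d$ with $L\ge1$ hidden layers and $s$ hidden units, of which $n$ are in the first layer. The following are equivalent.*

1. *Its positive region is closed.*
2. *It is equivalent to some rectifier network.*
3. *It is equivalent to a rectifier network with $L+1$ hidden layers and at most $(n+1)(4s+3)$ hidden units.*

The full proof is in the supplementary material. The idea is to let the input supply the width of the ramps.

Write the first-layer units as $\operatorname{sgn}(-a_i(\mathbf x))$. For a scale $r>0$, consider

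$$y_i=R(a_i)-R(a_i-r).$$

If no $a_i$ lies in $(0,r)$, then $y_i=r\,[a_i>0]$. The bits are then known exactly, written with amplitude $r$ instead of $1$. Rectifier networks without biases are positively homogeneous, so they can run the remaining layers at this amplitude, however small it is.

The smallest positive $a_i$ is always a suitable scale. We therefore run one copy with $r=a_j$ for each $j$, and one with a constant scale. The extra layer silences every copy whose bits are far from clean, and every copy that reports a positive label.

In Eq. (1) we have $a_i=-x_i$, and each copy computes $2(y_1+y_2+y_3)-3r$. Take $\mathbf x=(-1,-10^{-9},1)$. The copy with $r=a_1$ misses the second coordinate and stays silent. The copy with $r=a_2$ sees $\mathbf y=(r,r,0)$ and outputs $r>0$, which certifies the negative label.

It remains to show that a copy which misses some small coordinates cannot issue a false certificate. For monotone functions this is immediate. For general networks it follows from closedness and an error bound for linear inequalities.

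**Discussion.** The size does not depend on the dimension or on the weights, although the new weights may be large. The result applies to several familiar classifiers.

- A union of $q$ closed polyhedra defined by $n$ halfspaces is the positive region of a network with three hidden layers and $O(n(n+q))$ units.
- A majority vote of $n$ rectifier classifiers is itself a rectifier classifier, with two more hidden layers and $O(n^2)$ more units. To see this, feed their scores into the network that expresses majority.

## 3. Comparing the two models layer by layer

Theorem 1 raises two questions. Can rectifiers express Boolean functions that are out of reach for threshold networks of the same depth? Are the extra layer and the quadratic size necessary?

### 3.1 Converting from ReLUs back to Thresholds

A *threshold circuit* takes Boolean inputs, has arbitrary real weights, and has a depth that includes its output gate. Placing the units $\operatorname{sgn}x_i$ in front of a layered circuit of depth $L$ gives a threshold network with $L$ hidden layers.

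Simulating a rectifier network with $D$ hidden layers directly on the cube gives a circuit of depth $D+1$. Correctness on all real inputs lets us save a layer.

**Theorem 2.** *If a rectifier network with $D\ge2$ hidden layers and $s$ units expresses $\varphi:\{\pm1\}^n\to\{\pm1\}$, then $\varphi$ has a threshold circuit of depth $D$ with $O\big(n^3(s+1)^{D-1}\big)$ gates.*

The proof, given in the supplementary material, evaluates the network on inputs whose magnitudes decrease very quickly. On such inputs, each first-layer unit is switched by at most one bit.

Let $\mathsf R_L$ be the class of families of Boolean functions expressed by polynomial-size rectifier networks with $L$ hidden layers. Let $\mathsf T_L$ be the class of families of monotone functions with polynomial-size threshold circuits of depth $L$. These circuits may use negative weights. Theorems 1 and 2 give the following answer to the question of Pan and Srikumar.

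**Corollary 1.** *For every $L\ge1$,*

$$\mathsf T_L\subseteq\mathsf R_{L+1}\subseteq\mathsf T_{L+1}.$$

*In particular, rectifier networks of constant depth and polynomial size express exactly the monotone functions in $\mathsf{TC}^0$.*

### 3.2 Boolean Expressiveness of One Hidden Layer

For the shallow model studied by Pan and Srikumar, we can list every expressible function.

**Theorem 3.** *A nonconstant Boolean function is expressed by a rectifier network with one hidden layer, of any width, if and only if it has one of the forms*

$$\bigwedge_{j\in J}\sigma_j,\qquad\bigvee_{j\in J}\sigma_j,\qquad\sigma_i\vee\bigwedge_{j\in J}\sigma_j.$$

Thus no number of ReLUs in one hidden layer reproduces the three threshold units of Eq. (1).

Near the origin, a shallow score is the sum of a linear function and an even function. This forces $\varphi$ to be a nested formula, and two forbidden subfunctions reduce the possibilities to the list above. The disjunction is constructed from a Fourier integral. The details are in the supplementary material.

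### 3.3 Can the Conversion be Improved?

The disjunction of $n$ variables has a threshold network with one hidden layer of $n$ units. It is the example for which Pan and Srikumar proved that $n$ ReLUs are necessary.

**Theorem 4.** *Let $n\ge2$, and consider rectifier networks that express $\sigma_1\vee\dots\vee\sigma_n$.*

1. *With one hidden layer, the minimum size is between $2^{n-2}$ and $3^n-1$.*
2. *With two hidden layers of widths $m_1$ and $m_2$, we have $(2m_1+n)(2+\log_2m_2)\ge n^2$. The size is therefore $\Omega(n^2/\log n)$.*

For $L=1$, Theorem 1 is thus optimal in depth, and optimal in size up to a logarithm. The lower bounds count the cancellations that make a score vanish on the boundary of an orthant. They are proved in the supplementary material.

For larger $L$ we have only conditional evidence. Removing the extra layer would imply a containment that is not known for any fixed $L$.

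**Proposition 1.** *Fix $L\ge2$. Suppose that every threshold network with $L$ hidden layers and a closed positive region has an equivalent rectifier network with $L$ hidden layers and polynomially many more units. Then every function in $\mathsf{AC}^0$ has polynomial-size threshold circuits of depth $L$.*

*Proof.* Let $\varphi_1,\dots,\varphi_m$ be monotone functions with depth-$L$ circuits. For a new variable $\sigma_0$, the monotone function $\sigma_0\wedge\varphi_j$ also has such a circuit, because the conjunction can be absorbed into the output gate. Let $f_j(x_0,\mathbf x)$ be the rectifier score supplied by the hypothesis.

This score is negative whenever $x_0<0$. By continuity $f_j(0,\mathbf x)\le0$, with equality exactly when $\varphi_j$ is true. Hence $\sum_jf_j(0,\mathbf x)$ expresses $\bigwedge_j\varphi_j$. By Theorem 2, this conjunction has a depth-$L$ circuit of polynomial size.

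The duality $\varphi(\boldsymbol\sigma)\mapsto-\varphi(-\boldsymbol\sigma)$ preserves monotonicity, depth and size, so the same holds for disjunctions. Now take an $\mathsf{AC}^0$ circuit, push its negations to the inputs, and treat the negated inputs as new variables. Apply the two closure properties once per layer. ∎

## 4. Replacing Deep Rectifier Networks

When the classifier to be replaced already has a continuous score, the score itself can serve as the scale. This gives a simpler construction, which also recovers the score to any relative accuracy.

**Theorem 5.** *Let $f:\mathbb R^d\to\mathbb R$ be continuous, and affine on each of $q$ nonempty closed convex polyhedra that cover $\mathbb R^d$. Suppose these polyhedra are defined using $m$ halfspaces in total.*

1. *A rectifier network with two hidden layers and at most $m+2q$ units outputs the label $\operatorname{sgn}f(\mathbf x)$ at every $\mathbf x$.*
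2. *For every $\varepsilon\in(0,1)$, a rectifier network with three hidden layers and at most $m+10q$ units has a score $g$ with $|g-f|\le\varepsilon|f|$ everywhere.*

*Proof.* Let $f=\ell_j$ on $Q_j=\{h_i\le0\text{ for }i\in I_j\}$, and put $v_j=\sum_{i\in I_j}R(h_i)$. The function $f-\ell_j$ is Lipschitz and vanishes on $Q_j$. Hoffman's bound, stated in the supplementary material, gives a constant $C>0$ with $|f-\ell_j|\le Cv_j$ everywhere, for every $j$. Following the exact penalty method of optimization, put

$$K=C(1+\varepsilon)/\varepsilon,\qquad b_j=R\big(R(\ell_j)-Kv_j\big),\qquad B_j=b_1+\dots+b_j,\qquad B_0=0.$$

If $b_j>0$, then $\ell_j>0$ and $|f-\ell_j|\le\varepsilon\ell_j/(1+\varepsilon)$. It follows that $f>0$ and $|f-\ell_j|\le\varepsilon f$. On $Q_j$ we have $b_j=R(f)$. Hence $B_q\ge R(f)$ everywhere, and $B_q>0$ exactly where $f>0$. Applying this construction to $-f$ and using the score $-B_q$ proves part 1.

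For part 2, set

$$g_+=\sum_{j=1}^q\Big(R\big(R(\ell_j)-B_{j-1}\big)-R\big(R(\ell_j)-B_j\big)\Big).$$

The $j$th term is the length of $[B_{j-1},B_j]\cap[0,R(\ell_j)]$, and it vanishes unless $b_j>0$. The intervals $[B_{j-1},B_j]$ tile $[0,B_q]$, so

$$(1-\varepsilon)R(f)\le g_+\le(1+\varepsilon)R(f).$$

Besides the $m$ units $R(h_i)$, the three layers use $q$, $2q$ and $2q$ units. Construct $g_-$ from $-f$ in the same way, and let $g=g_+-g_-$. ∎

For the maximum of $n$ numbers, part 2 uses $O(n^2)$ units, independently of $\varepsilon$. A superquadratic lower bound for the exact maximum with three hidden layers must therefore distinguish that function from arbitrarily accurate approximations of it.

## 5. Conclusions

On real inputs, rectifier networks reproduce every threshold network with a closed positive region, at the cost of one layer and a quadratic increase in size. Threshold networks have no comparable simulation of rectifiers, by the exponential bound of Pan and Srikumar. With only one hidden layer, each model can be exponentially smaller than the other.

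Several questions remain open. We do not know whether the extra layer is unconditionally necessary for polynomial size when $L\ge2$. By Theorem 2, a superpolynomial lower bound for a monotone function against depth-two threshold circuits would also apply to rectifier networks with two hidden layers. We also do not know whether the error $\varepsilon$ in Theorem 5 can be removed at constant depth and polynomial size.

## References

- R. Arora, A. Basu, P. Mianjy and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.
- F. Brunck, C. Hertrich, K. Rueß, J. Stade and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.
- K. A. Hansen and V. V. Podolskii. Exact threshold circuits. *CCC*, 2010.
- A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.
- P. Jin. Two-hidden-layer ReLU neural networks and finite elements. arXiv preprint, 2024.
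- W. Maass. Bounds for the computational power and learning complexity of analog neural nets. *SIAM J. Comput.* 26, 1997.
- J. Martens, A. Chattopadhyay, T. Pitassi and R. Zemel. On the representational efficiency of restricted Boltzmann machines. *NIPS*, 2013.
- X. Pan and V. Srikumar. Expressiveness of rectifier networks. *ICML*, 2016. arXiv:1511.05678.
- I. Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417, 2026.
- I. Safran, D. Reichman and P. Valiant. How many neurons does it take to approximate the maximum? *SODA*, 2024.
- J. P. Zimmermann. Two hidden layers suffice: the caterpillar net. arXiv:2610.26795, 2026.

---

# Supplementary Material

## Proof of Theorem 1

Condition 3 implies condition 2, and condition 2 implies condition 1 by continuity. We prove that condition 1 implies condition 3.

Write the first-layer units as $\operatorname{sgn}(-a_i(\mathbf x))$ with $a_i$ affine, and let $z_i(\mathbf x)=[a_i(\mathbf x)>0]$. Let $Z\subseteq\{0,1\}^n$ be the set of patterns on which the rest of the network outputs $-1$. By assumption, $P=\{\mathbf x:\mathbf z(\mathbf x)\notin Z\}$ is closed.

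We use the theorem of Hoffman (1952). *For every feasible finite system of weak linear inequalities, there is a constant $H$ such that a point violating each inequality by at most $\eta$ lies within distance $H\eta$ of a solution.*

**Step 1: Missing small coordinates is harmless.**

**Lemma 1.** *There are $r_0>0$ and $\delta\in(0,1/2)$ with the following property. Suppose that $0<r\le2r_0$, that $\boldsymbol\zeta\in Z$, and that*

$$a_i(\mathbf x)\le\delta r\ \text{ when }\zeta_i=0,\qquad a_i(\mathbf x)\ge r/2\ \text{ when }\zeta_i=1.$$

*Then $\mathbf x\notin P$.*

*Proof.* For $\boldsymbol\omega,\boldsymbol\zeta\in\{0,1\}^n$, consider the system

$$S(\boldsymbol\omega,\boldsymbol\zeta):\qquad a_i\ge0\ \text{ when }\omega_i=1,\qquad a_i\le0\ \text{ when }\zeta_i=0.$$

There are finitely many such systems. For an infeasible one, the largest violation has a positive minimum over $\mathbb R^d$, because a bounded linear program attains its optimum. Choose $r_0>0$ below all these minima. Let $H$ be a common Hoffman constant for the feasible systems, and let $A=\max_i\|\nabla a_i\|$. Choose $\delta\in(0,1/2)$ with $AH\delta<1/2$.

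Given $\mathbf x$ and $\boldsymbol\zeta$ as in the statement, let $\boldsymbol\omega=\mathbf z(\mathbf x)$. Then $\boldsymbol\zeta\le\boldsymbol\omega$ coordinatewise. The point $\mathbf x$ violates $S(\boldsymbol\omega,\boldsymbol\zeta)$ by at most $\delta r<r_0$. So this system is feasible, and it has a solution $\mathbf x'$ with $\|\mathbf x-\mathbf x'\|\le H\delta r$.

If $\zeta_i=1$, then $a_i(\mathbf x')\ge r/2-AH\delta r>0$. If $\zeta_i=0$, then $a_i(\mathbf x')\le0$. Thus $\mathbf z(\mathbf x')=\boldsymbol\zeta$, and $\mathbf x'\notin P$.

Now consider $\mathbf x_t=(1-t)\mathbf x'+t\mathbf x$ for $0<t\le1$. If $\omega_i=1$, then $a_i(\mathbf x')\ge0$ and $a_i(\mathbf x)>0$. If $\omega_i=0$, then $\zeta_i=0$, and both values are at most zero. Hence $\mathbf z(\mathbf x_t)=\boldsymbol\omega$.

If $\mathbf x$ were in $P$, every $\mathbf x_t$ would be in $P$. Closedness would then put $\mathbf x'$ in $P$, a contradiction. ∎

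**Step 2: Running the upper layers at any amplitude.**

Encode the values of all hidden threshold units by $0$ and $1$. A unit in layers $2,\dots,L$ has finitely many possible inputs. So there is an affine function of its inputs that is at least $1$ when its value is $1$, and at most $0$ otherwise.

Introduce a variable $\rho\ge0$ and multiply the constant term of this function by $\rho$, obtaining a linear form $q$. Replace the unit by $R(q)-R(q-\rho)$. Carry $\rho$ through each layer with one more ReLU. Finally, multiply the constant term of the score by $\rho$, and negate the score.

This defines a function $\Phi(\mathbf y,\rho)$ on $\mathbb R^n\times[0,\infty)$, computed without biases by $L-1$ hidden layers. It is positively homogeneous. For $\boldsymbol\zeta\in\{0,1\}^n$ it satisfies

$$\Phi(\boldsymbol\zeta,1)>0\iff\boldsymbol\zeta\in Z.$$

Let $\Lambda$ be a Lipschitz constant of $\Phi$ in $\mathbf y$ for the $\ell_1$ norm. Put

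$$\Gamma=\max\Big(1,\max_{\boldsymbol\zeta\in\{0,1\}^n}\Phi(\boldsymbol\zeta,1)\Big),\qquad K=\Lambda+\Gamma/\delta.$$

**Step 3: The network.**

For each of the $n+1$ affine functions $r\in\{r_0,a_1,\dots,a_n\}$, define

$$
\begin{aligned}
y_i&=R(a_i)-R(a_i-r),\\
t_i&=R(a_i)-2R(a_i-r/2)+R(a_i-r),\\
p&=\textstyle\sum_it_i+nR(-r)+R(r-r_0),\\
u_r&=R\big(\Phi(\mathbf y,R(r))-Kp\big).
\end{aligned}
$$

Convexity of $R$ gives $t_i\ge0$, so $p\ge0$. The score of the new network is $f=-\sum_ru_r$.

In each copy, the quantities $\mathbf y$, $R(r)$ and $p$ are linear in $3n+3$ first-layer units. If the threshold network has $s_k$ units in layer $k\ge2$, the copy uses $2s_k+2$ units there, including one that carries $p$. Layer $L+1$ holds $u_r$. Each copy therefore has at most $3n+4+4(s-n)\le4s+3$ units.

It remains to show that some $u_r(\mathbf x)$ is positive exactly when $\mathbf x\notin P$.

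**Step 4: Every negative input is detected.**

Let $\mathbf x\notin P$. Choose the copy whose scale $r$ is the smallest among $r_0$ and the positive values $a_i(\mathbf x)$. Then $0<r\le r_0$, and no $a_i$ lies in $(0,r)$. Hence $p=0$ and $\mathbf y=r\,\mathbf z(\mathbf x)$, which gives $u_r=r\,\Phi(\mathbf z(\mathbf x),1)>0$.

**Step 5: No positive input is rejected.**

Suppose that $u_r(\mathbf x)>0$. If $r\le0$, then $|y_i|\le|r|$ and $\Phi(\mathbf y,0)\le\Lambda n|r|\le Kp$, which would give $u_r=0$. So $r>0$.

Let $\zeta_i=[a_i\ge r/2]$. Checking the intervals between the breakpoints $0$, $r/2$ and $r$ shows that $|y_i-r\zeta_i|=t_i$. Therefore

$$0<\Phi(\mathbf y,r)-Kp\le r\,\Phi(\boldsymbol\zeta,1)+\Lambda p-Kp=r\,\Phi(\boldsymbol\zeta,1)-\Gamma p/\delta.$$

It follows that $\boldsymbol\zeta\in Z$ and $p<\delta r$. From $r-r_0\le p<r/2$ we get $r<2r_0$. When $\zeta_i=0$, we have $a_i\le t_i\le p<\delta r$. Lemma 1 now gives $\mathbf x\notin P$. ∎

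## Proof of Theorem 2

A *threshold function* of some bits is a function $[F>0]$ with $F$ affine. It equals $(1-\operatorname{sgn}(-F))/2$, so one threshold gate supplies it.

We use two identities. Let $E$ and $F$ be affine, and let $z\in\{0,1\}$ be one of the input bits. Since the domain is finite, for all sufficiently large $M$,

$$[F>0]\cdot z=[F-M(1-z)>0],\tag{2}$$

$$[E=0\text{ and }F>0]=[ME+F>0]-[E>0].\tag{3}$$

For $\boldsymbol\sigma\in\{\pm1\}^n$, evaluate the rectifier network at $x_i=\sigma_i\varepsilon^i$. Its label is $\varphi(\boldsymbol\sigma)$ for every $\varepsilon>0$. We take $\varepsilon$ small enough for the finitely many sign comparisons below.

**Step 1: The first layer.**

Consider a pre-activation $b+\sum_iu_i\sigma_i\varepsilon^i$. Its sign is constant if $b\ne0$ or if all the $u_i$ vanish. Otherwise its sign is that of $u_k\sigma_k$, where $k$ is the first index with $u_k\ne0$.

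So the unit outputs its pre-activation multiplied by $0$, by $1$, or by $(1\pm\sigma_k)/2$. The last case occurs only when $b=0$. Every second-layer pre-activation therefore has the form

$$q=q_0+\sum_{i=1}^n\varepsilon^i\sigma_iq_i(\boldsymbol\sigma),$$

where $q_0$ is constant, each $q_i$ is affine, and none of them depends on $\varepsilon$.

**Step 2: The second layer.**

The sign of $q$ is that of the first nonzero number among $q_0,\sigma_1q_1,\dots,\sigma_nq_n$. If there is none, then $q=0$. If $q_0\ne0$, then $[q>0]$ is constant. Otherwise

$$[q>0]=\sum_{i=1}^n\sum_{\tau=\pm1}\big[\sigma_i-\tau=q_1=\dots=q_{i-1}=0\text{ and }\tau q_i>0\big].$$

A generic linear combination $E$ of $\sigma_i-\tau,q_1,\dots,q_{i-1}$ vanishes at a point of the cube only if all of them do. By Eq. (3), $[q>0]$ is a linear combination of at most $4n$ threshold functions.

The function $q$ is a polynomial of degree at most two in the bits $(1+\sigma_i)/2$, so it has at most $(n+1)^2$ monomials. Expand $R(q)=[q>0]\,q$ and apply Eq. (2). This writes $R(q)$ as a linear combination of at most $4n(n+1)^2$ threshold functions of $\boldsymbol\sigma$.

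Thus a single layer of $m_2\le4n(n+1)^2s$ gates supplies all outputs of the second rectifier layer.

**Step 3: The remaining layers.**

Suppose the outputs of rectifier layer $k$ are affine combinations of $m_k$ gates $g_j\in\{0,1\}$. A pre-activation in the next layer is then $q=w_0+\sum_jw_jg_j$, and

$$R(q)=w_0[q>0]+\sum_jw_j[q>0]\,g_j.$$

By Eq. (2), one further layer of $m_{k+1}\le s(m_k+1)$ gates suffices. So $m_k+1\le4(n+1)^3(s+1)^{k-1}$ for all $k\ge2$.

Rectifier layers $2,\dots,D$ become $D-1$ layers of gates, and one more gate takes the sign of the score. Summing the geometric series gives the size bound. ∎

## Proof of Theorem 3

We begin with two facts about scores with one hidden layer.

**Reduced form.** Near the origin, a unit with nonzero bias is affine. A unit with zero bias equals $(\mathbf u\cdot\mathbf x+|\mathbf u\cdot\mathbf x|)/2$. So a score with $m$ units that vanishes at the origin agrees near the origin with

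$$g(\mathbf x)=\ell(\mathbf x)+\sum_kc_k|\mathbf u_k\cdot\mathbf x|.\tag{4}$$

Here $\ell$ is linear, there are at most $m$ terms, every $c_k$ is nonzero, and the $\mathbf u_k$ are nonzero and pairwise nonproportional. We call the hyperplanes $\mathbf u_k^\perp$ the *creases* of $g$.

**Creases are visible.** The function $g$ is not differentiable at a point that lies on exactly one crease. Hence no crease meets an open set on which $g$ is linear.

**Step 1: The listed functions are expressible.**

The conjunction has the score $-\sum_{j\in J}R(-x_j)$.

For $i\notin J$, the function $\sigma_i\vee\bigwedge_{j\in J}\sigma_j$ has the score

$$\sum_{j\in J}\big(R(x_i-x_j)-R(-x_j)\big).$$

If $x_i\ge0$, every term is nonnegative. If $x_i<0$, the $j$th term is zero for $x_j\ge0$ and negative for $x_j<0$. When $i\in J$, the function is just $\sigma_i$.

For the disjunction of $n$ variables, define

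$$N(\mathbf x)=\frac2\pi\int_0^\infty\prod_{i=1}^n(1-\cos tx_i)\,\frac{dt}{t^2}.$$

Recall that $\frac2\pi\int_0^\infty(1-\cos tu)\,t^{-2}\,dt=|u|$. Hence $0\le N(\mathbf x)\le2^{n-1}|x_i|$ for every $i$. Also, $N(\mathbf x)>0$ when no coordinate is zero.

For $\mathbf e\in\{-1,0,1\}^n$, let $|\mathbf e|$ be its number of nonzero entries. Then

$$\prod_i(1-\cos tx_i)=\sum_{\mathbf e}(-1/2)^{|\mathbf e|}\cos(t\,\mathbf e\cdot\mathbf x).$$

The coefficients sum to zero, as the case $t=0$ shows. So we may replace each cosine by $\cos-1$ and integrate term by term:

$$N(\mathbf x)=-\sum_{\mathbf e}(-1/2)^{|\mathbf e|}|\mathbf e\cdot\mathbf x|=-2\sum_{\mathbf e\ne0}(-1/2)^{|\mathbf e|}R(\mathbf e\cdot\mathbf x).$$

The score $2^{n-1}\sum_iR(x_i)-N(\mathbf x)$ uses only the $3^n-1$ units $R(\mathbf e\cdot\mathbf x)$. It is negative when all coordinates are negative, and nonnegative otherwise.

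**Step 2: An expressible function is a nested formula.**

Let $\varphi$ be nonconstant and expressible. It is monotone, so the origin has label $+1$ and is a limit of negative inputs. The score therefore vanishes at the origin. Labels are invariant under positive scaling, so we may take the score $f$ to be of the form (4) everywhere. Then

$$f(\mathbf x)-f(-\mathbf x)=2\ell(\mathbf x).$$

Since $f(\mathbf 1)\ge0>f(-\mathbf 1)$, some coefficient of $\ell$ is positive, say the $i$th. Let $x_i=-M$ and let all other coordinates be $1$. For large $M$ we have $\ell(\mathbf x)<0$, so $f(\mathbf x)<f(-\mathbf x)$. There are two cases.

- If $f(\mathbf x)<0$, monotonicity shows that $\sigma_i=-1$ forces $\varphi=-1$. Then $\varphi=\sigma_i\wedge\varphi'$.
- If $f(\mathbf x)\ge0$, then $f(-\mathbf x)>0$, so $\sigma_i=+1$ forces $\varphi=+1$. Then $\varphi=\sigma_i\vee\varphi'$.

In both cases $\varphi'$ is a subfunction of $\varphi$. Subfunctions are expressible, because we can fix inputs of the network to $\pm1$. By induction, after renaming variables,

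$$\varphi=\sigma_1\circ_1\big(\sigma_2\circ_2(\cdots\circ_{k-1}\sigma_k)\big),\qquad\circ_j\in\{\wedge,\vee\}.$$

If some $\wedge$ precedes some $\vee$, then $\varphi$ has a subfunction of the form $\sigma_1\wedge(\sigma_2\vee\sigma_3)$. Otherwise the operators are $\alpha$ disjunctions followed by $\beta$ conjunctions. If $\alpha\ge2$ and $\beta\ge1$, there is a subfunction of the form $\sigma_1\vee\sigma_2\vee(\sigma_3\wedge\sigma_4)$. The remaining cases are the ones listed in the theorem.

It suffices to rule out these two subfunctions. In each case we take the score $f$ in the form (4).

**Step 3: The function $\sigma_1\wedge(\sigma_2\vee\sigma_3)$.**

Let $g(x_2,x_3)=f(0,x_2,x_3)$, written in reduced form. Approaching from $x_1<0$ shows that $g\le0$. Hence $g=0$ on the open set $\{x_2>0\}\cup\{x_3>0\}$, where the label is positive.

This set meets every line through the origin. So $g$ has no creases, and it is identically zero. This contradicts $g(-1,-1)<0$.

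**Step 4: The function $\sigma_1\vee\sigma_2\vee(\sigma_3\wedge\sigma_4)$.**

Let $g(a,b,c)=f(-a,-b,0,-c)$, written in reduced form, and let $W=\{a>0,\ b>0\}$. Approaching from $x_3<0$ shows that $g\le0$ on the closure of $W$. Comparing with the labels gives

$$g=0\text{ on }W\cap\{c\le0\},\qquad g=0\text{ on }\partial W,\qquad g<0\text{ on }W\cap\{c>0\}.$$

A crease that contains the $c$-axis and meets $W$ would also meet $W\cap\{c<0\}$, which is impossible. So every crease meeting $W$ is the graph of a linear function of $(a,b)$.

For large $M$, the function $g$ is therefore linear on the cone $\{a,b\ge0,\ c\ge M(a+b)\}$. It vanishes on the faces $a=0$ and $b=0$ of this cone, and these faces span $\mathbb R^3$. So it vanishes on the whole cone. This contradicts $g<0$ on $W\cap\{c>0\}$. ∎

## Proof of Theorem 4

**Lemma 2.** *Let $k\ge2$, and let $g$ be a score on $\mathbb R^k$ with one hidden layer of $m$ ReLUs. Suppose that, on some box $[0,\varepsilon]^k$, it vanishes exactly at the points that have a zero coordinate. Then $m\ge2^{k-2}$.*

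*Proof.* Replace $g$ by its reduced form (4). By homogeneity, the hypothesis now holds on the whole nonnegative orthant.

If no normal $\mathbf u$ had entries of both signs, $g$ would be linear on the orthant. It would then vanish there, since it vanishes on the boundary. So some normal has $u_p>0>u_q$ for two indices $p$ and $q$.

Let $U$ be the set of normals whose entries in positions $p,q$ are a nonzero multiple of this pair. Rescale the members of $U$ so that they all have the same entries in these two positions.

Take $\mathbf u\in U$ and $i\notin\{p,q\}$, and restrict $g$ to $x_i=0$. Because $u_p>0>u_q$, the hyperplane $\mathbf u^\perp$ meets the relative interior of this facet of the orthant. The restriction of $g$ vanishes there, so the term belonging to $\mathbf u$ must cancel when the restriction is put in reduced form.

Hence some other normal $\mathbf u'$ is a nonzero multiple of $\mathbf u$ outside coordinate $i$. This normal belongs to $U$, and by our scaling it differs from $\mathbf u$ only in coordinate $i$.

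Thus, for each of $k-2$ coordinates, every member of $U$ has a partner in $U$ that differs from it only in that coordinate. A nonempty set with this property for $j$ coordinates has at least $2^j$ members. Indeed, splitting it by the value of one of these coordinates gives at least two nonempty classes, and each class has the property for the other $j-1$. So $m\ge|U|\ge2^{k-2}$. ∎

**One hidden layer.** A score for the disjunction is negative on the open negative orthant. On the boundary of that orthant it is nonnegative, and hence zero by continuity. Lemma 2, applied after negating the inputs, gives the lower bound. The upper bound was proved in Step 1 of the proof of Theorem 3.

**Two hidden layers.** Form a graph on the $n$ coordinates. For each first-layer unit with at least two nonzero input weights, add one edge joining two coordinates in its support. The graph has at most $m_1$ edges. By Turán's theorem, it has an independent set $S$ with

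$$|S|\ge\frac{n^2}{2m_1+n}.$$

Fix the coordinates outside $S$ at generic negative values. Then every first-layer unit that reads one of them has a nonzero pre-activation at $\mathbf x_S=0$, so it is affine near that point. Every other first-layer unit reads at most one coordinate, because $S$ is independent.

For small $\varepsilon$, the whole first layer is therefore affine on $[-\varepsilon,0]^S$. On this box the score agrees with a score that has one hidden layer of $m_2$ units. It vanishes exactly at the points of the box that have a zero coordinate.

Lemma 2 gives $|S|\le2+\log_2m_2$, an inequality that also holds when $|S|=1$. Combining the two bounds on $|S|$ proves the theorem. ∎
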